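# A Short Derivation of Destination-Constrained Elliptic Diffusions via Doob's $h$-Transform

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hu, Guo, Tang, Rong, and Li recently showed that prescribing the value or the distribution of a nonlinear function of a diffusion's terminal state amounts to injecting a drift. This paper derives both of their main theorems from one short argument. The setting is theirs: a uniformly elliptic diffusion with a fixed initial state, whose coefficients are bounded, Hölder continuous, and Lipschitz in space. An optional-stopping inequality shows that every bridge reaches its endpoint. A comparison of two Gaussian kernels shows that every probability mixture of bridges has a $C^{1,2}$ transformation function at intermediate times. Neither step involves the constraint, and the two theorems follow by choosing the mixture. The prescribed values must be attained regular values of the constraint map, and in the deterministic case the terminal density must be finite at the prescribed value. The other growth and integrability hypotheses on the constraint are not needed.

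**Index Terms—** Destination constraints, diffusion bridges, Doob's $h$-transform, Gaussian bounds.

## I. Introduction

In tracking, guidance, and motion planning, one often knows something about where a trajectory ends. For a state process $X$ and a nonlinear map $H$, this information may fix the value of $Y=H(X_T)$ or only its distribution. Hu *et al.* [1, Theorems 1 and 2] showed that, for a uniformly elliptic stochastic differential equation (SDE), either constraint is realized by adding a drift $a\nabla_x\ln h$. Here $a$ is the diffusion matrix and $h$ is an explicit function. These two theorems are the subject of this paper.

The underlying change of measure is due to Doob [2]. Its use to impose a terminal law goes back to Jamison [3], and Baudoin [4] treated prescribed laws of functionals. It is well known that the resulting process is a mixture of bridges; see [5, Example 2.4] and [6]. A complete derivation has to settle two points.

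The first is arrival at the destination. The change of measure is defined only before time $T$, so convergence of the paths needs an argument. Existing constructions use a dual process [7], weak convergence [8], [9], or, for Brownian motion conditioned on a compact submanifold, moment estimates and Kolmogorov's continuity criterion [10]. Regular conditional probabilities avoid this work, but only for almost every terminal value, as in [11, Lemma 6.1]. The proof in [1] takes this last route and evaluates an almost-everywhere identity at the prescribed value. For that particular value, it remains to be shown that one measure has both the stated dynamics and the stated endpoint.

The second is differentiability of $h$. This is a hypothesis in [9, Definition 2.1], [12, Assumption D.1], and [13]. In [1] it is proved by estimating integrals over level sets of $H$, once for each type of constraint, under conditions on the growth of those sets and on the tails of the destination density.

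We settle both points before any constraint is introduced. For the class of SDEs in [1], the contributions are as follows.

1. We obtain arrival at every endpoint from one application of optional stopping, with no time reversal, tightness, or moment estimate. The device is classical for harmonic $h$, where it shows that conditioned Brownian motion converges to the pole of $h$ [2], [14, Exercise 7.14]. A related supermartingale bound appears in [5, Proposition 3.5].

2. We obtain regularity of $h$ on $(0,T)\times\mathbb R^n$ from its finiteness at the initial point, by looking ahead only a short time. This replaces all the level-set derivative estimates of [1]. It is in the spirit of the derivation of Harnack inequalities from two-sided Gaussian bounds [15].

3. We recover both theorems of [1] by substitution, under weaker hypotheses on the constraint. The martingale property of $h$ needs no separate lemma, and the terminal limit needs no separate convergence argument.

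As in [1], we take as given the classical Gaussian bounds, Girsanov's theorem, and the coarea formula. We also use Kolmogorov's extension theorem. No result on bridges or conditioned diffusions is assumed. The drift limit, linear systems, and algorithms in [1] are not revisited.

Section II collects the standard tools, and Section III states the assumptions on the constraints. Section IV proves the theorems, and Section V concludes. The two lemmas are proved in the appendices.

*Notations:* $\mathbb E$ is expectation under $\mathbb P$. For a nonnegative random variable $Z$, $Z\,\mathbb P$ is the measure with density $Z$ relative to $\mathbb P$. The class $C^{1,2}$ consists of functions with one continuous time derivative and two continuous space derivatives. The symbol $\mathcal D$ stands for the identity or any one of these derivatives. On a transition density $p_{s,t}(\xi|x)$, it acts on $(s,x)$.

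## II. Preliminaries

### A. SDE

The unconstrained system in $\mathbb R^n$ is
$$
\mathrm dX_t=f(t,X_t)\,\mathrm dt+g(t,X_t)\,\mathrm dW_t,\qquad X_0=x_0,\quad 0\le t\le T, \tag{1}
$$
where $W$ is a $d$-dimensional Brownian motion. Put $a=gg^\top$. The following assumption, which combines Assumptions 1 and 2 of [1], is in force throughout.

**Assumption 1 (Coefficients).** The functions $f$ and $g$ are measurable and Lipschitz in $x$, uniformly in $t$. The functions $f$ and $a$ are bounded and Hölder continuous in $(t,x)$, and $a$ is uniformly positive definite.

**Remark 1 (Classical Facts).** Equation (1) has a unique strong solution, which is Markov in the filtration of $(X,W)$ [16, Chapter 5]. Its transition density $p_{s,t}(\xi|x)$ is continuous, satisfies the Chapman–Kolmogorov identity, and is $C^{1,2}$ in $(s,x)$. There is a constant $C>1$ such that, for $0\le s<t\le T$ and all $x,\xi$,
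$$
p_{s,t}(\xi|x)\ge \frac{1}{C(t-s)^{n/2}}\exp\Big(-\frac{C\|\xi-x\|^2}{t-s}\Big), \tag{2}
$$
$$
|\mathcal Dp_{s,t}(\xi|x)|\le \frac{C}{(t-s)^{(n+2)/2}}\exp\Big(-\frac{\|\xi-x\|^2}{C(t-s)}\Big). \tag{3}
$$
See [17, Chapter 1] and [18, Section 1.1 and Theorem 1.2]. The bound on the time derivative follows from the others by the backward equation. These are the estimates also quoted in [1, Remark 1].

We let a sample point record both the state and the noise before time $T$. Thus $\Omega=C([0,T),\mathbb R^{n+d})$, with coordinates $(X,W)$, natural filtration $\mathcal F_t$, and $\mathcal F_T=\sigma(\bigcup_{t<T}\mathcal F_t)$. The measure $\mathbb P$ is the joint law given by (1).

Set $X_T=\lim_{t\uparrow T}X_t$ where the limit exists, and $X_T=0$ elsewhere. The limit will exist almost everywhere under every measure constructed below. Taking the law of $X$ therefore gives the corresponding measure on the space $C([0,T],\mathbb R^n)$ used in [1]. This step preserves densities that depend only on $X$.

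### B. Change of Measure

We use two textbook theorems.

*Kolmogorov's extension theorem* [19, Theorem 1.3.5]. If $(L_t)_{t<T}$ is a nonnegative $\mathbb P$-martingale, exactly one finite measure on $\mathcal F_T$ equals $L_t\,\mathbb P$ on $\mathcal F_t$ for every $t<T$.

*Girsanov's theorem* [20, Chapter VIII, Section 1]. Suppose a probability measure $\mathbb Q$ equals $Z_t\,\mathbb P$ on $\mathcal F_t$ for every $t<T$, where $Z$ is almost surely continuous and strictly positive. Then
$$
\widetilde W_t=W_t-\int_0^t Z_s^{-1}\,\mathrm d\langle W,Z\rangle_s \tag{4}
$$
is a $\mathbb Q$-Brownian motion on $[0,T)$.

## III. Problem Formulation

Let $H:\mathbb R^n\to\mathbb R^m$ be $C^1$, with $m\le n$, and put $Y=H(X_T)$. A *deterministic constraint* requires $Y=b$. A *distributional constraint* requires $Y$ to have a given probability density $\pi$. In both cases the conditional path laws given $Y$ are to remain those of (1).

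Let $\mathcal R$ be the set of attained regular values of $H$. That is, $y\in\mathcal R$ if $\mathcal M_y=H^{-1}(y)$ is nonempty and the $n\times m$ matrix $\nabla H$ has full rank on it. For such $y$, the set $\mathcal M_y$ is an $(n-m)$-dimensional submanifold. It carries the nonzero measure
$$
\sigma_y(\mathrm d\xi)=\rho(\xi)\,\mathrm dS(\xi),\qquad \rho=\det(\nabla H^\top\nabla H)^{-1/2},
$$
where $S$ is surface measure. The coarea formula [21, Section 3.4] states that, for Borel $w\ge0$ vanishing off $\mathcal R$,
$$
w(H(\xi))\,\mathrm d\xi=\int_{\mathcal R} w(y)\,\sigma_y(\mathrm d\xi)\,\mathrm dy. \tag{5}
$$
Hence the conditional and unconditional densities of $Y$ on $\mathcal R$ are
$$
p_Y(y|X_t=x)=\int p_{t,T}(\xi|x)\,\sigma_y(\mathrm d\xi),\qquad p_Y(y)=p_Y(y|X_0=x_0). \tag{6}
$$
As in [1], we always use these versions. They are strictly positive by (2).

**Assumption 2 (Deterministic Constraint).** $b\in\mathcal R$ and $p_Y(b)<\infty$.

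**Assumption 3 (Distributional Constraint).** The set $\mathcal Y^+=\{\pi>0\}$ is contained in $\mathcal R$.

Since $\int_{\mathcal R}p_Y\,\mathrm dy\le1$, the set where $p_Y=\infty$ is Lebesgue null. We set $\pi=0$ there, which does not change the constraint.

**Remark 2 (Comparison of Hypotheses).** The hypotheses of [1] imply ours. They include $b\in\mathcal R$ in the deterministic case and $\mathcal Y^+\subseteq\mathcal R$ in the distributional case. In the former, they also require that $\rho$ grow polynomially and that every Gaussian be $S$-integrable on $\mathcal M_b$. By (3), this gives $p_Y(b)<\infty$.

## IV. Destination-Constrained Nonlinear Systems

### A. Arbitrary Destination Weights

For a $\sigma$-finite Borel measure $\nu$ on $\mathbb R^n$, define
$$
h_\nu(t,x)=\int p_{t,T}(\xi|x)\,\nu(\mathrm d\xi),\qquad 0\le t<T.
$$
The construction rests on two lemmas, proved in Appendices A and B.

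**Lemma 1 (Arrival).** For every $\xi\in\mathbb R^n$, there is a finite measure $\mathbb P^\xi$ on $\mathcal F_T$, depending measurably on $\xi$, that equals $p_{t,T}(\xi|X_t)\,\mathbb P$ on $\mathcal F_t$ for every $t<T$. Moreover, $X_t\to\xi$ as $t\uparrow T$, $\mathbb P^\xi$-almost everywhere.

**Lemma 2 (Regularity).** If $0<h_\nu(0,x_0)<\infty$, then $h_\nu$ is finite, strictly positive, and $C^{1,2}$ on $(0,T)\times\mathbb R^n$.

Put $\mathbb P^\nu=\int\mathbb P^\xi\,\nu(\mathrm d\xi)$. By Tonelli's theorem,
$$
\mathbb P^\nu=h_\nu(t,X_t)\,\mathbb P\quad\text{on }\mathcal F_t,\qquad t<T. \tag{7}
$$
For Lebesgue measure, $h_\nu\equiv1$, so $\int\mathbb P^\xi\,\mathrm d\xi=\mathbb P$. Since $X_T=\xi$ under $\mathbb P^\xi$, it follows that for every Borel $\phi\ge0$,
$$
\int\phi(\xi)\,\mathbb P^\xi\,\mathrm d\xi=\phi(X_T)\,\mathbb P\quad\text{on }\mathcal F_T. \tag{8}
$$

**Theorem 1 (System with an Arbitrary Destination Weight).** Let Assumption 1 hold, and suppose that $h=h_\nu$ satisfies $h(0,x_0)=1$. Then $\mathbb P^\nu$ is a probability measure. Under it, $X_t\to X_T$ almost surely, $X_T$ has law $p_{0,T}(\xi|x_0)\,\nu(\mathrm d\xi)$, and
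$$
\mathrm dX_t=\big[f+a\nabla_x\ln h\big](t,X_t)\,\mathrm dt+g(t,X_t)\,\mathrm d\widetilde W_t,\qquad X_0=x_0, \tag{9}
$$
on $[0,T)$, where $\widetilde W$ is a standard Brownian motion.

*Proof:* The measure $\mathbb P^\xi$ has mass $p_{0,T}(\xi|x_0)$, and its paths converge to $\xi$. Integrating against $\nu$ gives every claim except (9).

By (7), $Z_t=h(t,X_t)$ is a density process, hence a $\mathbb P$-martingale, with $Z_0=1$. By Lemma 2, it is strictly positive and continuous on $(0,T)$. Being a martingale, it has a right limit $Z_{0+}$ almost surely. Fatou's lemma for $\nu$ gives $Z_{0+}\ge1$, and Fatou's lemma for $\mathbb P$ gives $\mathbb EZ_{0+}\le1$. Thus $Z$ is almost surely continuous at $0$ as well, and Girsanov's theorem applies.

By Lemma 2 and Itô's formula,
$$
\mathrm d\langle W,Z\rangle_t=(g^\top\nabla_xh)(t,X_t)\,\mathrm dt\quad\text{on }(0,T).
$$
The bracket is continuous and of locally finite variation on $[0,T)$. The identity therefore holds from time $0$, with an absolutely convergent integral. Now (4) reads
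$$
\mathrm dW_t=\mathrm d\widetilde W_t+(g^\top\nabla_x\ln h)(t,X_t)\,\mathrm dt.
$$
Substitution in (1) gives (9). $\square$

### B. Deterministic Destination Constraints Case

We first identify the conditional law. For Borel $B\subseteq\mathcal R$ and $A\in\mathcal F_T$, take $\phi=\mathbf 1_B\circ H$ in (8) and apply (5):
$$
\mathbb P(A\cap\{Y\in B\})=\int_B\mathbb P^{\sigma_y}(A)\,\mathrm dy.
$$
Consequently,
$$
\mathbb P(\,\cdot\,|Y=y)\triangleq\frac{\mathbb P^{\sigma_y}}{p_Y(y)} \tag{10}
$$
is a version of the conditional law on $\mathcal R$, defined at every $y\in\mathcal R$ with $p_Y(y)<\infty$. By (7), its density on $\mathcal F_t$ is $p_Y(y|X_t)/p_Y(y)$ for each $t<T$. This is the formula used in [1], and it determines the measure on $\mathcal F_T$.

**Theorem 2 (Deterministic Constraint; cf. [1, Theorem 1]).** Let Assumptions 1 and 2 hold. Put $\mathbb Q^*=\mathbb P(\,\cdot\,|Y=b)$ and $h^*(t,x)=p_Y(b|X_t=x)$. Under $\mathbb Q^*$, the state process satisfies (9) on $[0,T)$ with $h=h^*$, and $H(X_t)\to b$ almost surely as $t\uparrow T$.

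*Proof:* Apply Theorem 1 to $\nu=\sigma_b/p_Y(b)$. Then $\mathbb P^\nu=\mathbb Q^*$ and $h_\nu=h^*/p_Y(b)$, and the constant factor does not affect $\nabla_x\ln h_\nu$. Since $\nu$ is carried by $\mathcal M_b$, we have $H(X_t)\to H(X_T)=b$ almost surely. $\square$

### C. Distributional Destination Constraints Case

Let $w=\pi/p_Y$ on $\mathcal Y^+$ and $w=0$ elsewhere.

**Theorem 3 (Distributional Constraint; cf. [1, Theorem 2]).** Let Assumptions 1 and 3 hold. Put
$$
\mathbb Q^\pi=\int_{\mathcal Y^+}\mathbb P(\,\cdot\,|Y=y)\,\pi(y)\,\mathrm dy,\qquad h^\pi(t,x)=\int_{\mathcal Y^+}w(y)\,p_Y(y|X_t=x)\,\mathrm dy.
$$
Then $\mathbb Q^\pi=w(Y)\,\mathbb P$ on $\mathcal F_T$. Under $\mathbb Q^\pi$, the state process satisfies (9) on $[0,T)$ with $h=h^\pi$, and $Y$ has density $\pi$. Moreover, $H(X_t)\to Y$ almost surely as $t\uparrow T$, and hence in distribution.

*Proof:* Take $\nu(\mathrm d\xi)=w(H(\xi))\,\mathrm d\xi$. By (5), $\nu=\int w(y)\sigma_y\,\mathrm dy$. Thus $h_\nu=h^\pi$ by (6), and $\mathbb P^\nu=\mathbb Q^\pi$ by (10). By (8), $\mathbb P^\nu=w(Y)\,\mathbb P$, under which $Y$ has density $wp_Y=\pi$. Since $h^\pi(0,x_0)=\int\pi\,\mathrm dy=1$, Theorem 1 gives the remaining claims. $\square$

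**Remark 3 (Wide Destination Densities).** Theorem 3 covers cases excluded by [1]. Let $X$ be a scalar Brownian motion started at $0$, and let $H(\xi)=\xi$. Assumption 5 of [1] then requires $\int e^{-\alpha y^2}\pi(y)/p_Y(y)\,\mathrm dy<\infty$ for all $\alpha>0$. This fails for every Gaussian $\pi$ of variance greater than $T$. Assumption 3 holds here for every density $\pi$.

**Remark 4 (The Initial Instant).** Equation (9) is an integral equation, so the value of the drift at $t=0$ plays no role. Under the hypotheses of [1], Lemma 2 nevertheless gives regularity there too. Those hypotheses make every Gaussian $\nu$-integrable, for both choices of $\nu$ above. Extend the coefficients constantly in time to $[-1,0]$. Then $h_\nu(-1,x_0)<\infty$ by (3), and Lemma 2 applies with initial time $-1$.

### D. Properties of the Constrained Systems

Both measures retain the conditional path laws given $Y$ by definition. The transition densities and the Kullback–Leibler optimality follow from the density formulas, by the same reasoning as in [1, Theorems 3 and 4].

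**Corollary 1 (Transition Densities and Optimality).**

1. Under the assumptions of Theorem 2 or Theorem 3, the constrained transition density for $0\le s<t<T$ is $p_{s,t}(\xi|x)\,h(t,\xi)/h(s,x)$, with $h=h^*$ or $h=h^\pi$, respectively. Here $x=x_0$ when $s=0$.

2. Under the assumptions of Theorem 3, suppose $D_{\mathrm{KL}}(\pi\|p_Y)<\infty$. Then $\mathbb Q^\pi$ is the unique minimizer of $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)$ among probability measures $\mathbb Q\ll\mathbb P$ under which $Y$ has density $\pi$.

*Proof:* The first part is Bayes' rule applied to (7), together with the Markov property. In the second part, $w(Y)>0$ holds $\mathbb Q$-almost surely, so $\mathbb Q\ll\mathbb Q^\pi$. The chain rule for densities gives
$$
D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)=D_{\mathrm{KL}}(\mathbb Q\|\mathbb Q^\pi)+D_{\mathrm{KL}}(\pi\|p_Y).
$$
The first term on the right is nonnegative and vanishes only for $\mathbb Q=\mathbb Q^\pi$. $\square$

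## V. Conclusion

For the uniformly elliptic systems of Assumption 1, the two destination-constrained models of [1] are one mixture of bridges with two choices of weight. Arrival follows from optional stopping, and regularity follows from finiteness of the total mass. The constraint map enters only through the coarea formula, which is why no estimate over its level sets is needed beyond $p_Y(b)<\infty$.

## Appendix A: Proof of Lemma 1

By the Markov property and the Chapman–Kolmogorov identity, $L_t=p_{t,T}(\xi|X_t)$ is a positive continuous $\mathbb P$-martingale on $[0,T)$. The extension theorem gives $\mathbb P^\xi$. The map $\xi\mapsto\mathbb P^\xi(A)$ is measurable for $A\in\mathcal F_t$, $t<T$, by Tonelli's theorem, and then for $A\in\mathcal F_T$ by the monotone class theorem.

For $\varepsilon>0$, let $\tau=\inf\{t<T:L_t\le\varepsilon\}$. For every $t<T$, optional stopping gives
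$$
\mathbb P^\xi(\tau\le t)=\mathbb E\big[L_t\mathbf 1_{\{\tau\le t\}}\big]=\mathbb E\big[L_\tau\mathbf 1_{\{\tau\le t\}}\big]\le\varepsilon.
$$
Let $t\uparrow T$ and then $\varepsilon\downarrow0$. This shows that $\inf_{t<T}L_t>0$, $\mathbb P^\xi$-almost everywhere.

If a path does not converge to $\xi$, then $\|X_{t_j}-\xi\|\ge\delta$ for some $\delta>0$ and some $t_j\uparrow T$. By (3),
$$
L_{t_j}\le \frac{C}{(T-t_j)^{(n+2)/2}}\exp\Big(-\frac{\delta^2}{C(T-t_j)}\Big)\longrightarrow0.
$$
Such paths therefore form a $\mathbb P^\xi$-null set. $\square$

## Appendix B: Proof of Lemma 2

Write $h=h_\nu$. Positivity follows from (2), since $\nu\ne0$. The open strips
$$
U_r=\{(t,x):0<r-t<r/C^2\},\qquad 0<r<T,
$$
cover $(0,T)\times\mathbb R^n$, so it suffices to work in one of them. For $(t,x)\in U_r$, the Chapman–Kolmogorov identity and Tonelli's theorem give
$$
h(t,x)=\int p_{t,r}(z|x)\,h(r,z)\,\mathrm dz,\qquad \int p_{0,r}(z|x_0)\,h(r,z)\,\mathrm dz=h(0,x_0)<\infty. \tag{11}
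$$

Let $K\subset U_r$ be compact, and let $\theta<r/C^2$ be the maximum of $r-t$ on $K$. Since $r-t$ is bounded away from zero on $K$, the bounds (2) and (3) give a constant $C_K$ such that
$$
\frac{|\mathcal Dp_{t,r}(z|x)|}{p_{0,r}(z|x_0)}\le C_K\exp\Big(\frac{C\|z-x_0\|^2}{r}-\frac{\|z-x\|^2}{C\theta}\Big)
$$
for all $(t,x)\in K$ and $z\in\mathbb R^n$. The right side is bounded uniformly in these variables, because $C/r<1/(C\theta)$ and $x$ is bounded on $K$.

On $K$, the first integrand in (11) and its derivatives $\mathcal D$ are thus dominated by a constant multiple of the second integrand. By dominated convergence, $h$ is finite and $C^{1,2}$ on $U_r$. $\square$

## References

[1] S. Hu, L. Guo, M. Tang, Y. Rong, and X. R. Li, "Continuous-time modeling of destination-constrained dynamic systems via Doob's $h$-transform," arXiv:2611.13719, 2026.

[2] J. L. Doob, "Conditional Brownian motion and the boundary limits of harmonic functions," *Bull. Soc. Math. France*, vol. 85, pp. 431–458, 1957.

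[3] B. Jamison, "The Markov processes of Schrödinger," *Z. Wahrsch. Verw. Gebiete*, vol. 32, pp. 323–331, 1975.

[4] F. Baudoin, "Conditioned stochastic differential equations: Theory, examples and application to finance," *Stochastic Process. Appl.*, vol. 100, pp. 109–145, 2002.

[5] M. Corstanje, F. van der Meulen, and M. Schauer, "Conditioning continuous-time Markov processes by guiding," arXiv:2111.11377.

[6] S. Peluchetti, "Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling," arXiv:2304.00917.

[7] P. Fitzsimmons, J. Pitman, and M. Yor, "Markovian bridges: Construction, Palm interpretation, and splicing," in *Seminar on Stochastic Processes, 1992*. Birkhäuser, 1993.

[8] L. Chaumont and G. Uribe Bravo, "Markovian bridges: Weak continuity and pathwise constructions," arXiv:0905.2155.

[9] U. Çetin and A. Danilova, "Markov bridges: SDE representation," arXiv:1402.0822.

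[10] J. Thompson, "Brownian bridges to submanifolds," arXiv:1604.05182.

[11] F. van der Meulen, "Conditioning diffusions on a terminal bearing," arXiv:2610.13659, 2026.

[12] J. Bierkens, F. van der Meulen, and M. Schauer, "Simulation of elliptic and hypo-elliptic conditional diffusions," arXiv:1810.01761.

[13] T. Pieper-Sethmacher and D. Paulin, "Infinite-dimensional generative diffusions via Doob's h-transform," arXiv:2602.06621, 2026.

[14] B. Øksendal, *Stochastic Differential Equations*, 6th ed. Springer, 2003.

[15] E. B. Fabes and D. W. Stroock, "A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash," *Arch. Rational Mech. Anal.*, vol. 96, pp. 327–338, 1986.

[16] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[17] A. Friedman, *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[18] S. Menozzi, A. Pesce, and X. Zhang, "Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift," arXiv:2006.07158.

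[19] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*. Springer, 1979.

[20] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[21] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, rev. ed. CRC Press, 2015.
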